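\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\X}{\mathscr{X}_0}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Inner Approximation of Off-Nominal Reachable Sets by Slimming: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of a 2022 preprint by El-Kebir, Pirosmanishvili, and Ornik compares a nominal control system with one whose dynamics and control authority have changed. Its first two parts bound the deviation of trajectories and of reachable sets. Its third part asserts that removing a neighborhood of the boundary from the nominal reachable set leaves only states that the changed system can reach. We show that the third part is false, even for a planar single integrator. Assuming that work's componentwise growth bound and a Hausdorff bound on the control sets, we give short proofs of the first two parts, and of the third when the changed system's reachable set is convex. For nominal dynamics that are continuously differentiable in the state, we then prove a corrected third part, with the same margin and no convexity or connectedness assumption. The correction replaces the boundary by the nominal wavefront, the set of limits of endpoints of nearly extremal trajectories. The original formula follows for linear nominal systems with convex initial sets, and for Norrbin's ship model with a single initial state.
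\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{fter} a fault, a controller needs to know which states are still within reach. An outer approximation of the reachable set rules states out, while an inner approximation certifies that states can be attained. Inner approximations for nonlinear systems can be computed from a model \cite{GP,WKA}, but it is attractive to reuse a set that was computed before the fault.

El-Kebir and Ornik \cite{EO} proposed to do so by removing a boundary layer, as thick as a bound on the trajectory deviation, from the nominal reachable set. They assumed that the nominal and off-nominal reachable sets are convex. Theorem~2 of El-Kebir, Pirosmanishvili, and Ornik \cite{EPO} drops that assumption. Its parts (i) and (ii) are deviation estimates, and part (iii) is the \emph{slimming} formula
\begin{equation}\label{eq:claim}
 B\setminus(\partial B\oplus Q)\subseteq A .
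\end{equation}
Here $B$ and $A$ are the nominal and off-nominal reachable sets, and $Q$ is a hyperrectangle that bounds the deviation. The argument given there uses the connectedness of solution sets of differential inclusions, followed by twelve cases. All our references to \cite{EPO} concern the arXiv text of March 2022; we have not checked the theorem in the later journal version.

Our aim was a simpler proof of that theorem at full strength. \emph{No such proof exists, because \eqref{eq:claim} is false under the stated hypotheses.} The nominal system may just succeed in closing a hole that the off-nominal system leaves open, and $\partial B$ keeps no record of the hole (Proposition~\ref{prop:counter}).

We prove two results instead, under Assumptions~\ref{as:basic} and \ref{as:growth} below. Theorem~\ref{thm:basic} gives parts (i) and (ii), and gives \eqref{eq:claim} with $A$ replaced by its convex hull. Theorem~\ref{thm:main} assumes also that the nominal dynamics are $C^1$ in the state, and gives
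\[
 B\setminus(W\oplus Q)\subseteq A,
\]
where the wavefront $W$ depends on the nominal system alone. The idea is that away from $W$, one can aim at all points of a hyperrectangle with inputs that vary continuously with the target. Brouwer's fixed point theorem then provides an aim point whose offset cancels the off-nominal error. We use no result of \cite{EPO} and no case analysis.

The ingredients are classical. The deviation estimate is Bihari's argument \cite{Bihari}, applied as in \cite{EO,EPO}, and the convex case is a form of R{\aa}dstr\"om's cancellation law \cite{Rad}. Control variations combined with a topological covering argument underlie the maximum principle \cite{PBGM}, and mixing inputs by rapid switching is the chattering construction \cite{Gam}. The closest results we know state that reachability along a suitably regular trajectory survives a small change in the class of inputs \cite{Suss,BT} or in the system \cite{AM}. Theorem~\ref{thm:main} is a nonlocal counterpart with an explicit margin. Our definition of $W$, and the lifting argument on its complement, are modeled on Rabier's treatment of asymptotic critical values \cite{Rab}. For a single system, Chertovskih et al.\ \cite{CPSA} certify whole regions as reachable by applying degree theory to families of switched inputs.

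Section~\ref{sec:prelim} fixes the setting and derives the deviation bound. Section~\ref{sec:main} contains the counterexample and both theorems. Three examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm on the state space $\R^n$. The input space $\R^m$ may carry any norm; in examples it is Euclidean. The closed ball of radius $r$ about the origin is $\Ball_r$, the Minkowski sum is $\oplus$, and the Hausdorff distance is $d_{\mathrm H}$. For vectors, $|\cdot|$ and $\preceq$ are taken componentwise. The hyperrectangular distance $d_{\mathrm R}(X,Y)$ of \cite{EPO} is the vector whose $i$-th entry is the Hausdorff distance between the projections of $X$ and $Y$ onto the $i$-th axis.

\subsection{Problem Statement}

On an interval $[t_0,t_f]$, the nominal and off-nominal systems are
\begin{align*}
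 \dot x(s)&=f(s,x(s),u(s)), & u(s)&\in\U,\\
 \dot y(s)&=g(s,y(s),v(s)), & v(s)&\in\V,
\end{align*}
with measurable inputs and initial states in $\X$.

\begin{assumption}\label{as:basic}
The sets $\X\subseteq\R^n$ and $\U,\V\subseteq\R^m$ are nonempty and compact, and $d_{\mathrm H}(\U,\V)\le\epsilon$. The maps $f,g$ are continuous, and are locally Lipschitz in the state, uniformly in time and input. All trajectories from $\X$ exist on $[t_0,t_f]$ and stay in a common ball.
\end{assumption}

The last condition is automatic for globally Lipschitz dynamics. Throughout, we fix $T\in[0,t_f-t_0]$ and $t\in[t_0,t_0+T]$. We write $B$ for the set of nominal endpoints $x(t)$, and $A$ for the set of off-nominal endpoints $y(t)$.

\begin{problem}
Find a subset of $A$, given only the nominal system and a bound on the deviation between trajectories.
\end{problem}

\subsection{Trajectory Deviation Bound}

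We treat a pair of nearby inputs as a single input that drives both systems.

\begin{definition}[Matched triples]
A triple $\mu=(x_0,u,v)$ is \emph{matched} if $x_0\in\X$ and the inputs $u,v$ satisfy $\|u(s)-v(s)\|\le\epsilon$ on $[t_0,t_f]$. The set $\M$ of matched triples carries the topology of $\R^n\times L^1\times L^1$. If $x,y$ are the trajectories from $x_0$ under $u,v$, we put $E_f(\mu):=x(t)$ and $E_g(\mu):=y(t)$.
\end{definition}

By Gronwall's inequality and bounded convergence, $x$ and $y$ depend continuously on $\mu$ in the uniform norm. Every input of either system has a match: at each time take the nearest point of the other control set, breaking ties lexicographically so that the choice is measurable. Hence
\begin{equation}\label{eq:onto}
 E_f(\M)=B,\qquad E_g(\M)=A .
\end{equation}

\begin{assumption}\label{as:growth}
For every matched triple and $i=1,\dots,n$,
\[
 |\dot x_i-\dot y_i|\le a_i(s)\,w_i(|x_i-y_i|,\|u-v\|)+b_i(s)
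\]
almost everywhere. The functions $a_i,b_i,w_i$ are continuous and positive, and $w_i$ is nondecreasing in both arguments. With $G_i(r):=\int_1^r\mathrm d\rho/w_i(\rho,\epsilon)$, the quantity
\[
 \eta_i(s):=G_i^{-1}\Big[G_i\Big(\int_{t_0}^s b_i\Big)+\int_{t_0}^s a_i\Big]
\]
is defined for all $s\in(t_0,t_f]$.
\end{assumption}

With $\eta_i(t_0):=0$, each $\eta_i$ is nondecreasing. We put
\[
 \eta^*:=\eta(t_0+T),\qquad Q:=\{q\in\R^n:|q|\preceq\eta^*\}.
\]
Thus $X\oplus Q$ is the fattening denoted by $X_{\boxplus\eta^*}$ in \cite{EPO}.

\begin{lemma}\label{lem:bihari}
Under Assumptions~\ref{as:basic} and \ref{as:growth}, every matched triple satisfies $|x(s)-y(s)|\preceq\eta(s)$ on $[t_0,t_f]$. In particular,
\begin{equation}\label{eq:dev}
 E_f(\mu)-E_g(\mu)\in Q\qquad(\mu\in\M).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $s>t_0$. Let $r:=|x_i-y_i|$ and
\[
 R(\tau):=\int_{t_0}^s b_i+\int_{t_0}^\tau a_i\,w_i(r,\epsilon).
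\]
On $[t_0,s]$ we have $R>0$ and $r\le R$, so the derivative of $G_i\circ R$ is $a_iw_i(r,\epsilon)/w_i(R,\epsilon)\le a_i$. Integrating gives $r(s)\le R(s)\le\eta_i(s)$.
\end{proof}

\begin{remark}[Relation to the hypotheses of \cite{EPO}]
That work also requires $\X$ and the velocity sets to be path-connected, which we do not need. Two of its hypotheses call for interpretation. First, its Lemma~2 writes $f$ for both systems; we read the second as $g$, as its Theorem~2 requires. Second, that theorem writes $d_{\mathrm R}(\U,\V)\preceq\epsilon$, whereas the abstract and examples use $d_{\mathrm H}$, as we do. Closeness of the projections alone would not even give part (ii). To see this, let both systems be $\dot x=u_1+u_2$ on $[0,1]$, with $\X=\{0\}$, $\U=[-1,1]^2$, and $\V=\{(r,-r):|r|\le1\}$. Then $d_{\mathrm R}(\U,\V)=0$, and $\eta^*=2\epsilon$ is admissible for every $\epsilon>0$, but $B=[-2,2]$ and $A=\{0\}$ at $t=1$. Proposition~\ref{prop:counter} below is valid under either reading of both hypotheses.
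\end{remark}

\section{Main Results}\label{sec:main}

We begin with what holds without further assumptions. Parts (i) and (ii) of the next theorem contain the corresponding parts of \cite[Thm.~2]{EPO}.

\begin{theorem}[Deviation and convex slimming]\label{thm:basic}
Let Assumptions~\ref{as:basic} and \ref{as:growth} hold. Then:
\begin{enumerate}
\item[(i)] For every trajectory of either system from $x_0\in\X$, there is a trajectory of the other from $x_0$ such that $|x(s)-y(s)|\preceq\eta(s)$ on $[t_0,t_f]$.
\item[(ii)] $A\subseteq B\oplus Q$ and $B\subseteq A\oplus Q$. In particular, $d_{\mathrm R}(A,B)\preceq\eta^*$.
\item[(iii)] $B\setminus(\partial B\oplus Q)\subseteq\operatorname{conv}A$. In particular, \eqref{eq:claim} holds if $A$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Match the given input and apply Lemma~\ref{lem:bihari}.

(ii) Combine \eqref{eq:onto} and \eqref{eq:dev} with $Q=-Q$.

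(iii) Let $z\in B\setminus(\partial B\oplus Q)$. The connected set $z+Q$ meets $B$ and misses $\partial B$, so it lies in the interior of $B$. If $z\notin\operatorname{conv}A$, there is $\lambda\ne0$ with $\lambda\cdot y\le\lambda\cdot z$ for all $y\in A$. By (ii),
\[
 \sup_{x\in B}\lambda\cdot x\le\max_{q\in Q}\lambda\cdot(z+q).
\]
A nonzero linear function would thus attain its maximum over $B$ at an interior point, which is impossible.
\end{proof}

The convex hull cannot be omitted. In general, $B$ and $\eta^*$ do not suffice to certify even one state.

\begin{proposition}[Failure of boundary slimming]\label{prop:counter}
For every $\epsilon>0$ and every $z\in\Ball_1\subseteq\R^2$, there are systems satisfying Assumptions~\ref{as:basic} and \ref{as:growth}, and all hypotheses of \cite[Thm.~2]{EPO}, for which
\[
 B=\Ball_1,\qquad \eta^*=(2\epsilon,2\epsilon),\qquad z\notin A .
\]
The choice $z=0$, $\epsilon=1/10$ contradicts \eqref{eq:claim}.
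\end{proposition}

\begin{proof}
Suppose first that $\|z\|<1$, and choose $r\in(0,\epsilon]$ with $\|z\|+2r<1$. Let $t_0=0$, $t=T=t_f=1$, and
\begin{gather*}
 \dot x=u,\quad \dot y=v,\quad \U=\Ball_r,\quad \V=\Ball_{r/2},\\
 \X=\{x:\|x\|\le1-r,\ \|x-z\|\ge r\}.
\end{gather*}
The set $\X$ is the closed region between two disjoint nested circles, so it is compact and path-connected. The velocity sets are constant discs, at distance $r/2$ both in $d_{\mathrm H}$ and in each entry of $d_{\mathrm R}$. For \emph{all} states and inputs, $|u_i-v_i|\le2\epsilon$. The growth bound therefore holds with $a_i=b_i=\epsilon$ and $w_i=1$, and $\eta_i(s)=2\epsilon s$.

Every point of $\Ball_1\setminus\X$ is within $r$ of one of the two circles, so $B=\X\oplus\Ball_r=\Ball_1$. However, $A=\X\oplus\Ball_{r/2}$ omits $z$. It also omits the unit circle, so any one of these systems settles the case $\|z\|=1$.
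\end{proof}

\begin{remark}
The proof in \cite{EPO} infers from $x\notin\partial B\oplus Q$ that a single coordinate $i$ satisfies $|x_i-y_i|>\eta_i^*$ for all $y\in\partial B$. In fact $i$ may depend on $y$. The cases that follow concern projections onto that axis, which do not detect a hole.
\end{remark}

To correct the formula, we need a nominal set that records where holes have closed. Suppose from now on that $D_xf$ exists and is continuous. For $\mu=(x_0,u,v)\in\M$, let $\Phi_\mu(s)$ be the transition matrix from time $s$ to time $t$ of $\dot\xi=D_xf(\cdot,x,u)\xi$. Like $x$, it depends continuously on $\mu$ in the uniform norm.

To keep variations of the initial state inside $\X$, put $\kappa:=1$ if $\X$ is convex, and $\kappa(x_0):=\operatorname{dist}(x_0,\partial\X)/\operatorname{diam}\X$ otherwise. In both cases $\kappa$ is continuous, and
\begin{equation}\label{eq:kappa}
 x_0+h\kappa(x_0)(\bar x-x_0)\in\X
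\end{equation}
for all $x_0\in\X$, $\bar x\in\operatorname{conv}\X$, and $h\in[0,1]$. The first-order effect of varying $\mu$ toward $\mu'=(x_0',u',v')$ is
\begin{multline*}
 L_\mu(\mu'):=\kappa(x_0)\Phi_\mu(t_0)(x_0'-x_0)\\
 +\int_{t_0}^t\Phi_\mu(s)\,[f(s,x,u')-f(s,x,u)]\dd s ,
\end{multline*}
which is continuous in $\mu$.

\begin{definition}[Wavefront]
The \emph{gap} of $\mu\in\M$ is
\[
 \gamma(\mu):=\min_{\|\lambda\|=1}\ \sup_{\mu'\in\M}\ \lambda\cdot L_\mu(\mu')\ \ge 0 .
\]
The \emph{wavefront} $W$ is the set of limits of sequences $E_f(\mu_k)$ with $\gamma(\mu_k)\to0$.
\end{definition}

Neither $L$ nor $E_f$ involves the off-nominal inputs, and every nominal input has a match. Hence $W$ depends only on the nominal system and on $t$.

\begin{remark}[Extremals]\label{rem:extremal}
The equality $\gamma(\mu)=0$ says that $(x,u)$ is a Pontryagin extremal. That is, for some nonzero costate $p(s)=\Phi_\mu(s)^{\mathsf T}\lambda$, the value $u(s)$ maximizes $p(s)\cdot f(s,x(s),\cdot)$ over $\U$ for almost every $s$, and $\kappa(x_0)\,p(t_0)\cdot(x_0'-x_0)\le0$ for all $x_0'\in\X$.

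If $f$ is affine in $u$ and $\U$ is convex, then $W$ is exactly the set of endpoints of extremals. Indeed, let $\gamma(\mu_k)\to0$, with minimizing directions $\lambda_k$. Along a subsequence, $\lambda_k\to\lambda$, the initial states converge, and the nominal inputs converge weakly in $L^2$ to an input with values in $\U$. Complete the limit to a matched triple $\mu$. The equations for $x$ and $\Phi$ are affine in the input, so the Arzel\`a--Ascoli theorem and uniqueness of solutions show that their solutions converge uniformly to those for $\mu$. Thus $E_f(\mu_k)\to E_f(\mu)$, and $\lambda\cdot L_\mu(\mu')=\lim_k\lambda_k\cdot L_{\mu_k}(\mu')\le0$ for every $\mu'$.
\end{remark}

The next lemma realizes convex combinations of first-order effects, continuously in a parameter.

\begin{lemma}[Chattering]\label{lem:mix}
Let Assumption~\ref{as:basic} hold, with $D_xf$ continuous and $t>t_0$. There is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, that has the following property. Let $K\subseteq\R^n$ be compact, let $\sigma:K\to\M$ be continuous, let $\mu_1,\dots,\mu_J\in\M$, and let $\alpha_1,\dots,\alpha_J:K\to[0,1]$ be continuous with sum $1$. For every $h\in(0,1]$ there is a continuous $\sigma':K\to\M$ such that, for all $q\in K$,
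\[
 \Big\|E_f(\sigma'(q))-E_f(\sigma(q))-h\sum_j\alpha_j(q)L_{\sigma(q)}(\mu_j)\Big\|\le h\omega(h).
\]
\end{lemma}

\begin{proof}
Write $\sigma(q)=(x_0,u,v)$ and $\mu_j=(x_0^j,u^j,v^j)$. Divide $[t_0,t]$ into $\ell$ equal cells. At the start of each cell, place consecutive intervals that occupy the fractions $h\alpha_1(q),\dots,h\alpha_J(q)$ of it. Let $I_j(q)$ be the union of the $j$-th intervals. Define $\sigma'(q)=(x_0',u',v')$ by using $(u^j,v^j)$ on $I_j(q)$, using $(u,v)$ at all remaining times, and setting
\[
 x_0':=x_0+h\kappa(x_0)\sum_j\alpha_j(q)(x_0^j-x_0).
\]
By \eqref{eq:kappa} this is a matched triple, and it is continuous in $q$.

The set $I:=\bigcup_jI_j(q)$ has measure $h(t-t_0)$. By Gronwall's inequality, the difference $\xi:=x'-x$ of the nominal trajectories is therefore uniformly $O(h)$. It satisfies
\[
 \dot\xi=D_xf(s,x,u)\xi+f(s,x,u')-f(s,x,u)+r,
\]
where $r:=f(s,x',u')-f(s,x,u')-D_xf(s,x,u)\xi$ is $O(h)$ on $I$ and $o(h)$ off $I$. Thus $\int_{t_0}^t\|r\|=o(h)$, and variation of constants gives
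\[
 \xi(t)=\Phi_{\sigma(q)}(t_0)(x_0'-x_0)+\sum_j\int_{I_j(q)}\psi_{j,q}+o(h),
\]
with $\psi_{j,q}(s):=\Phi_{\sigma(q)}(s)[f(s,x,u^j)-f(s,x,u)]$. These estimates involve only $t-t_0$, the diameter of $\X$, bounds for $f$ and $D_xf$, and a modulus of continuity of $D_xf$, over a ball containing all trajectories. They do not depend on $\sigma$, $q$, $\ell$, the $\mu_j$, or the $\alpha_j$.

For continuous $\psi$, uniform continuity gives
\[
 \int_{I_j(q)}\psi-h\alpha_j(q)\int_{t_0}^t\psi\longrightarrow0\qquad(\ell\to\infty),
\]
uniformly in $q$. The left side is linear in $\psi$ and has norm at most $\|\psi\|_{L^1}$. Since continuous functions are dense in $L^1$, the convergence is also uniform over $\psi$ in any compact subset of $L^1$. The set of all $\psi_{j,q}$ is compact, because each map $q\mapsto\psi_{j,q}$ is continuous. For large $\ell$, replacing every $\int_{I_j(q)}\psi_{j,q}$ by $h\alpha_j(q)\int_{t_0}^t\psi_{j,q}$ thus changes the sum by at most $h^2$, which proves the lemma.
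\end{proof}

\begin{theorem}[Wavefront slimming]\label{thm:main}
Let Assumptions~\ref{as:basic} and \ref{as:growth} hold, and let $D_xf$ exist and be continuous. Then
\[
 B\setminus(W\oplus Q)\subseteq A .
\]
In particular, \eqref{eq:claim} holds whenever $W\subseteq\partial B$.
\end{theorem}

\begin{proof}
If $t=t_0$, then $A=B$, so assume $t>t_0$. Let $z\in B$ be such that $z+Q$ misses $W$. There is $\delta>0$ with
\begin{equation}\label{eq:gap}
 \gamma(\mu)\ge\delta\quad\text{whenever}\quad E_f(\mu)-z\in Q\oplus\Ball_{2\delta},
\end{equation}
since otherwise compactness would yield a point of $W$ in $z+Q$. Put $K:=Q\oplus\Ball_\delta$. Choose $\theta>0$ with $\theta K\subseteq\Ball_\delta$. Then choose an integer $N$ so large that $h:=1/(N\theta)$ satisfies $h\le1$ and $\omega(h)\le\theta\delta/2$.

We construct continuous maps $\sigma_0,\dots,\sigma_N:K\to\M$ with
\begin{equation}\label{eq:aim}
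 \big\|E_f(\sigma_k(q))-z-\tfrac kNq\big\|\le\tfrac kN\delta\qquad(q\in K).
\end{equation}
Since $z\in B$, a constant map serves as $\sigma_0$. Suppose $\sigma_k$ is given, with $k<N$. As $\frac kNq\in K$, \eqref{eq:gap} and \eqref{eq:aim} give $\gamma(\sigma_k(q))\ge\delta$. By separation, the closed convex hull of $L_{\sigma_k(q)}(\M)$ then contains $\Ball_\delta$, and hence $\theta q$. So some finite convex combination of vectors $L_{\sigma_k(q)}(\mu_j)$ lies at distance less than $\theta\delta/2$ from $\theta q$. By continuity, the same triples and weights work on a neighborhood of $q$. A finite cover of $K$ and a partition of unity now give $\mu_1,\dots,\mu_J$ and continuous weights $\alpha_j\ge0$, with sum $1$, such that
\[
 \Big\|\sum_j\alpha_j(q)L_{\sigma_k(q)}(\mu_j)-\theta q\Big\|\le\theta\delta/2\qquad(q\in K).
\]
Let $\sigma_{k+1}$ be the map provided by Lemma~\ref{lem:mix}. The nominal endpoint moves by $h\theta q=q/N$, up to an error of at most $h\theta\delta/2+h\omega(h)\le\delta/N$. This gives \eqref{eq:aim} for $k+1$.

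Finally, let $\sigma:=\sigma_N$ and $P(q):=q+z-E_g(\sigma(q))$. Then
\[
 P(q)=[z+q-E_f(\sigma(q))]+[E_f(\sigma(q))-E_g(\sigma(q))].
\]
The first bracket lies in $\Ball_\delta$ by \eqref{eq:aim}, and the second lies in $Q$ by \eqref{eq:dev}. Thus $P$ is a continuous map of the nonempty compact convex set $K\subseteq\R^n$ into itself. By Brouwer's theorem it has a fixed point $q$, and then $z=E_g(\sigma(q))\in A$.
\end{proof}

\section{Examples}\label{sec:examples}

We first compute a wavefront that is larger than $\partial B$. We then show that $W\subseteq\partial B$ for the nominal models simulated in \cite{EPO}. For those models, \eqref{eq:claim} is therefore valid whenever Assumptions~\ref{as:basic} and \ref{as:growth} hold. We do not reexamine the particular deviation bounds used in the simulations.

\subsection{A Bilinear System}

The failure of \eqref{eq:claim} does not require a hole in $\X$. Identify $\R^2$ with $\mathbb C$, let $t_0=0$, $t=T=t_f=1$, $\epsilon=1/100$, and take
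\begin{gather*}
 \dot x=ux,\qquad \dot y=vy,\qquad \X=\{1\},\\
 \U=[-1,1]+\mathrm i[-\pi,\pi],\\
 \V=[-1,1]+\mathrm i[-\pi+\epsilon,\pi-\epsilon].
\end{gather*}
Since $x(s)=\exp\int_0^su$, the set $B=\exp\U$ is the annulus $1/e\le\|x\|\le e$. The set $A=\exp\V$ contains no negative real number. Along matched trajectories, $\|y\|\le e$ and $\|x-y\|\le e\epsilon$, so
\[
 \|\dot x-\dot y\|\le\big(\sqrt{1+\pi^2}+1\big)e\epsilon\le12\epsilon .
\]
Assumption~\ref{as:growth} thus holds with $a_i=b_i=6\epsilon$ and $w_i=1$, giving $\eta^*=(0.12,0.12)$. The point $-1$ is at distance $1-1/e>\|\eta^*\|$ from $\partial B$, and so violates \eqref{eq:claim}.

Here $L_\mu(\mu')=x(1)\int_0^1(u'-u)$, and hence $\gamma(\mu)=\|x(1)\|\operatorname{dist}(\int_0^1u,\partial\U)$. It follows that
\[
 W=\exp(\partial\U)=\partial B\cup[-e,-1/e].
\]
The wavefront adds to $\partial B$ exactly the seam along which the annulus closes.

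\subsection{Linear Nominal Systems}

Let $f(s,x,u)=C(s)x+\beta(s,u)$ with $C,\beta$ continuous, and let $\X$ be convex. Variation of constants gives $L_\mu(\mu')=E_f(\mu')-E_f(\mu)$. Thus $\gamma(\mu)\ge r$ whenever $B$ contains the ball of radius $r$ about $E_f(\mu)$, and so no interior point of $B$ belongs to $W$. Since $W$ lies in the closure of $B$, we obtain $W\subseteq\partial B$. This covers the cascaded and interconnected systems of \cite{EPO}, and it allows $g$ to be nonlinear and $A$ to be nonconvex.

\subsection{Norrbin's Ship Model}

Let $\X$ be a single point, let $c,k,\bar u>0$, and consider
\[
 \dot x_1=x_2,\qquad \dot x_2=-c(x_2+x_2^3)+ku,\qquad |u|\le\bar u .
\]
By Remark~\ref{rem:extremal}, each point of $W$ is the endpoint of an extremal $(x,u)$. Its costate satisfies $\dot p_1=0$ and $\dot p_2=-p_1+c(1+3x_2^2)p_2$. After multiplication by a positive integrating factor, $p_2$ is strictly monotone or a nonzero constant, so it vanishes at most once. Hence $u=\bar u\operatorname{sign}p_2$ switches at most once.

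Suppose that $u=\bar u$ before some $\tau\in[t_0,t]$ and $u=-\bar u$ after it. Let $x'$ be any nominal trajectory with $x_2'(t)=x_2(t)$. Scalar comparison, forward from $t_0$ to $\tau$ and backward from $t$ to $\tau$, gives $x_2'\le x_2$ on $[t_0,t]$. Therefore $x_1'(t)\le x_1(t)$, and $x(t)$ is not interior to $B$. The opposite switching order is symmetric, so $W\subseteq\partial B$.

\section{Conclusion}\label{sec:concl}

With the control sets compared in Hausdorff distance, the deviation estimates of \cite[Thm.~2]{EPO} follow from matching inputs and one integration. The inner approximation in that theorem is false in general, and Proposition~\ref{prop:counter} shows that a repair must use more than $B$ and $\eta^*$. For nominal dynamics that are $C^1$ in the state, the wavefront supplies enough information. It can be determined before a fault occurs, so only the margin has to be updated online.

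We have not treated the numerical computation of $W$, or its analogue for dynamics that are merely Lipschitz. For nonconvex $\X$, our definition imposes no transversality condition on $\partial\X$, so the resulting approximation can be conservative.

\end{document}
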